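# Risk-Averse Planning via Lagged Expected Conditional Risk Measures: Logarithmic Lag Is the Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Expected conditional risk measures (ECRMs) evaluate each reward of a Markov decision process (MDP) by its risk given the information available one stage earlier. A gamble that is settled one stage before it is paid is therefore valued at its mean. We ask how far back the conditioning can be moved. For a lag of $k$ stages and weight $\lambda$ on the conditional value-at-risk at level $\alpha$, the criterion remains time consistent and reduces to a risk-neutral MDP carrying $k$ thresholds. This gives an additive polynomial-time approximation scheme when $k=O(\log N)$, where $N$ is the input size. Our main result is that this range cannot be extended. Under the Exponential Time Hypothesis, once $k/\log N$ is allowed to grow, no polynomial-time algorithm improves by any constant on the guarantees obtained by ignoring risk, namely per-stage loss $\lambda(1-\alpha)$ and ratio $1-\lambda$. We also prove, with no complexity assumption, that exact optimization is EXPTIME-complete and requires time $N^{\Omega(k)}$.**

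## I. INTRODUCTION

In many systems modeled as MDPs [1], a loss becomes unavoidable some time before it is recorded. A supplier fails before the shelves are empty, and a component degrades before production stops. A risk-averse controller should be sensitive to such losses, and its objective should still be one that can be optimized.

There are three common ways to build such an objective from the conditional value-at-risk (CVaR) [2]. Static CVaR of the return is handled by one additional state variable, which can be discretized [3], [4]. Nested risk measures admit dynamic programming on the original states [5]. ECRMs [6] add up the expected one-step conditional risks of the individual rewards. Yu and Shen [7] proved that discounted ECRMs are time consistent and reduced their optimization to a risk-neutral MDP in which a CVaR threshold is chosen one stage in advance. Ref. [8] bounded the error of discretizing this threshold and analyzed natural policy gradient methods.

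An ECRM charges only for uncertainty resolved by the last transition before a reward. If every payment is postponed by one stage, it becomes risk neutral. The natural remedy is to condition on the information available $k$ stages before the reward. The time consistency argument of [7] works for every such *lag* $k$, so it gives no reason to stop at $k=1$. We ask how large the lag can be before efficient risk-averse planning becomes impossible.

We have not found this question in the literature. Ref. [9] proved NP-hardness for mean-variance optimization of the return, but also gave pseudopolynomial approximation algorithms. Closer to our setting are control problems with delay. These are solved by storing a queue of pending actions [10], and hardness results are known for delayed MDPs [11] and delayed safety games [12]. In our problem, observations and actions are immediate, and only the risk assessment is lagged.

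Our results are the following, for rewards in $[0,1]$ and values normalized per stage.

1. Every lag gives a time-consistent criterion with a risk-neutral reformulation. For $k=O(\log N)$, any fixed additive accuracy is attainable in polynomial time (Theorems 1 and 2). These are direct extensions of [7].
2. Exact optimization is EXPTIME-complete, and the exponent of its running time must grow linearly in $k$ (Theorem 3).
3. A risk-neutral optimal policy loses at most $\lambda(1-\alpha)$ and attains a fraction $1-\lambda$ of the optimum. Under the Exponential Time Hypothesis (ETH), neither guarantee can be improved in polynomial time for any superlogarithmic lag (Theorem 4).

The third result is the main one. It rests on MDPs for which it is hard to tell whether the rewards can be made deterministic or remain almost entirely unpredictable under every policy.

## II. Preliminaries

### A. Markov Decision Processes

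An MDP has a finite state set $\mathcal S$, finite nonempty action sets, a transition kernel $P$, deterministic rewards $r(s,a)\in[0,1]$, a discount factor $\gamma\in(0,1)$ and an initial state $s_1$. All data are rational, and $N$ is their encoding length.

A policy $\pi$ maps each history $s_{[1,t]}=(s_1,\dots,s_t)$ to an action $a_t$. We write $r_t=r(s_t,a_t)$. The sigma-algebra $\mathcal F_t$ is generated by $s_{[1,t]}$ and is trivial for $t\le1$.

A *polynomial planner* is a deterministic algorithm that receives an MDP, a lag $k$ and a history, and returns an action in time polynomial in $N$, $k$ and the length of the history. It thus defines a policy on each instance.

### B. Conditional Risk Measures

Fix rational $\lambda\in(0,1]$ and $\alpha\in(0,1)$, and put $\kappa=\lambda(1-\alpha)$. As in [7], we use the lower-tail CVaR and set

$$\rho(X|\mathcal G)=(1-\lambda)\mathbb E[X|\mathcal G]+\lambda\,\mathrm{CVaR}_\alpha[X|\mathcal G].$$

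With $[x]_+=\max\{x,0\}$, define

$$\phi(\eta,y)=y-\lambda[y-\eta]_+-\frac{\kappa}{\alpha}[\eta-y]_+ .\tag{1}$$

By [2], $\mathrm{CVaR}_\alpha[X]=\max_\eta\{\eta-\alpha^{-1}\mathbb E[\eta-X]_+\}$, and the maximum is attained at an $\alpha$-quantile. Hence, for finitely valued $X$ and finite $\mathcal G$,

$$\mathbb E\,\rho(X|\mathcal G)=\max_{\eta\ \mathcal G\text{-measurable}}\mathbb E\,\phi(\eta,X).\tag{2}$$

The threshold $\eta$ may be restricted to the values of $X$.

### C. Lagged Expected Conditional Risk Measures

**Definition 1.** The normalized ECRM with lag $k\ge0$ and its optimal value are

$$J_k(\pi)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\,\mathbb E\,\rho(r_t|\mathcal F_{t-k}),\qquad V_k=\sup_\pi J_k(\pi).$$

Thus $J_0$ is the risk-neutral objective, and $J_1$ is $1-\gamma$ times the objective of [7] with constant risk parameters.

**Lemma 1.** For every policy, $J_k(\pi)$ is nonincreasing in $k$, and

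$$J_k(\pi)\ge\max\{J_0(\pi)-\kappa,\ (1-\lambda)J_0(\pi)\}.$$

Moreover, $J_k(\pi)=J_0(\pi)$ if and only if each $r_t$ is almost surely equal to an $\mathcal F_{t-k}$-measurable variable.

*Proof.* Shrinking $\mathcal G$ shrinks the feasible set in (2), which gives monotonicity. For $y\in[0,1]$ we have $\phi(\alpha,y)\ge y-\kappa$ and $\phi(0,y)=(1-\lambda)y$, which give the two bounds. Finally, $\phi(\eta,y)\le y$, with equality exactly when $\eta=y$. ∎

In particular, a risk-neutral optimal policy $\pi_0$ satisfies, for every lag,

$$J_k(\pi_0)\ge V_k-\kappa\quad\text{and}\quad J_k(\pi_0)\ge(1-\lambda)V_k.\tag{3}$$

## III. Risk-Averse Planning with a Lag

### A. Time Consistency and Reformulation

Let $\mathbb F_l$, $l\ge1$, be monotone maps from bounded adapted sequences $(r_l,r_{l+1},\dots)$ to $\mathcal F_l$-measurable variables. Following [5], [7], the family is *time consistent* if the following holds for all $l<j$: whenever $r$ and $r'$ agree at stages $l,\dots,j-1$ and $\mathbb F_j(r)\ge\mathbb F_j(r')$ almost surely, we have $\mathbb F_l(r)\ge\mathbb F_l(r')$ almost surely. Consider

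$$\mathbb F_l(r)=\gamma^{l-1}r_l+\mathbb E\Big[\sum_{t>l}\gamma^{t-1}\rho(r_t|\mathcal F_{t-k})\,\Big|\,\mathcal F_{l-k}\Big].\tag{4}$$

Then $(1-\gamma)\mathbb F_1=J_k$, and for $k=1$ this is the family used in [7].

**Theorem 1.** For every $k\ge1$, the family (4) is time consistent.

*Proof.* Each $\mathbb F_l$ is monotone. The second term of $\mathbb F_{l+1}$ is $\mathcal F_{l+1-k}$-measurable. Translation invariance and positive homogeneity of $\rho$, together with the tower property, therefore give

$$\mathbb F_l(r)=\gamma^{l-1}r_l+\mathbb E\big[\rho(\mathbb F_{l+1}(r)|\mathcal F_{l+1-k})\,\big|\,\mathcal F_{l-k}\big].$$

The right side is monotone in $\mathbb F_{l+1}(r)$. Backward induction from $j$ to $l$ proves the claim. ∎

To optimize $J_k$, we keep the pending thresholds in a queue, as is done for pending actions in [10].

**Definition 2.** For a finite set $\mathcal H\subset[0,1]$, the *augmented MDP* has states $(s,\eta_1,\dots,\eta_k)\in\mathcal S\times\mathcal H^k$. The action $(a,\eta')$, with $\eta'\in\mathcal H$, pays $\phi(\eta_1,r(s,a))$ and leads to $(s',\eta_2,\dots,\eta_k,\eta')$ with probability $P(s'|s,a)$. The controller chooses the $k$ initial thresholds.

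**Theorem 2.** Let $k\ge1$.

(a) The value $V_k$ is attained. It can be computed, together with an optimal policy, in time $N^{O(k)}$.

(b) For every integer $D\ge1$, a policy with $J_k(\pi)\ge V_k-\kappa/D$ can be computed in time $(ND^k)^{O(1)}$.

Consequently, for fixed $C$ and $\epsilon>0$, a polynomial planner achieves loss at most $\epsilon$ on all instances with $k\le C\log_2N$.

*Proof.* The augmented MDP is finite and risk neutral. Its Bellman operator is a $\gamma$-contraction, and linear programming finds an optimal stationary policy in time polynomial in its size [1].

A deterministic policy for the augmented MDP, together with the initial thresholds, is the same as a policy $\pi$ together with $\mathcal H$-valued, $\mathcal F_{t-k}$-measurable thresholds $\eta_t$. By (2), its normalized value is at most $J_k(\pi)$. If $\mathcal H$ is the set of reward values, equality holds for suitable thresholds. This proves (a).

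For (b), take $\mathcal H=\{(j+\alpha)/D:0\le j<D\}$. Round each optimal threshold in $[j/D,(j+1)/D]$ to $(j+\alpha)/D$. It moves down by at most $(1-\alpha)/D$ or up by at most $\alpha/D$. The slopes of $\phi(\cdot,y)$ are $\lambda$ and $-\kappa/\alpha$, so either move costs at most $\kappa/D$. ∎

### B. The Cost of Exact Optimization

The exponent in Theorem 2(a) has the right order. The reason is that a controller who wants predictable rewards can be made to maintain a queue that the MDP itself is too small to store. We combine this observation with the tableau game for alternating machines [13] and the time hierarchy theorem, as Ref. [14] did for pebble games.

**Theorem 3.** Fix a rational $\gamma\in(0,1)$, and consider deciding whether $V_k\ge\gamma/(1+\gamma)$.

(a) With $k$ given in unary, this problem is EXPTIME-complete.

(b) There is a constant $c>0$ such that, for every sufficiently large fixed even $k$, no deterministic algorithm solves it in time $O(N^{ck})$.

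*Proof.* Membership in EXPTIME follows from Theorem 2(a). We prove the lower bounds in four steps.

*Step 1: A queue game.* The game has a finite control and a queue of $m+1$ symbols, initially blank, where $m\ge1$. In each round the front symbol is removed, the controller chooses a move, and an opponent chooses one of three replies. These data and the control state determine the next control state and a symbol to append. The controller wins if a designated losing control state is never reached.

Let $b\ge2$ and $B=b^{m+1}$. Take a deterministic one-tape machine and an input of length $n\le B$ on which it uses only cells $0,\dots,B-1$ and halts within $B-1$ steps. We let it idle after halting and signal acceptance by a distinguished content of cell $0$. Cell contents include the head and state markers, and cell indices are taken modulo $B$.

The queue holds the base-$b$ digits of two integers $\tau$ and $i$, in pairs, least significant first. The blank is $(0,0)$. The control holds a claim about cell $i$ at time $B-1-\tau$. Initially $\tau=i=0$, and the claim is acceptance.

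Play proceeds in passes of $m+1$ rounds. In the first round of a pass, the controller names contents for cells $i-1,i,i+1$ one step earlier, and loses unless they imply the current claim. The opponent selects one of the three as the new claim. During the pass, $\tau$ is incremented and $i$ is updated digit by digit.

The control tracks the position in the pass, the carries, whether all new digits of $\tau$ equal $b-1$, and the new value of $\min\{i,n\}$. When $\tau=B-1$, it compares the claim with the initial tape and enters either the losing state or a safe absorbing state.

A true claim can be supported by three true claims, whereas every support of a false claim contains a false one. Hence the controller can win exactly when the machine accepts. There are $b^2$ symbols and $O(mn)$ control states.

*Step 2: The MDP.* Identify the symbols with equally spaced numbers in $[0,1]$. A round takes two stages. The action at its first stage carries a symbol $y$ and pays $\gamma y$. The second stage is reached deterministically, has one action, and pays $1-y$. Every such round has discounted reward $\gamma$, whatever the symbol.

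A *main state* in round $j$ records the control state, the number $\min\{j,m+1\}$, and the symbol $y^+$ appended in the previous round. For $j=1$, this symbol is blank. The queue is not recorded. An action consists of a move and a symbol $y$, which is treated as the front symbol. For $j\le m$, only the blank is allowed.

At the end of such a round, one of two things happens, each with probability $1/2$:

- A uniformly random reply is drawn, and the process enters the resulting main state.
- The process enters an *audit*. This is a deterministic chain that allows all symbols in rounds $j+1,\dots,j+m-1$, only $y^+$ in round $j+m$, and only the blank afterwards.

Main states with the losing control are replaced by a sink with reward zero. The MDP is constructed in time polynomial in $b,m,n$, with a degree that does not depend on the machine. Set $k=2m$.

*Step 3: Correctness.* Every policy has $J_0(\pi)\le\gamma/(1+\gamma)$, with equality exactly when it avoids the sink. By Lemma 1 and Theorem 2(a), $V_k\ge\gamma/(1+\gamma)$ if and only if some policy avoids the sink and is *predictable*. This means that its symbol in each round $j$ is determined by the history up to the start of round $\max\{1,j-m\}$.

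Suppose such a policy exists. From a main state in round $j$, the audit has positive probability and forces $y^+$ in round $j+m$. By predictability, the policy plays $y^+$ in round $j+m$ on every continuation. This is the true front symbol of that round. The policy therefore plays the queue game faithfully, and it wins because every finite sequence of replies has positive probability.

Conversely, take a winning strategy. In round $j$, play the symbol $y^+$ recorded in round $j-m$ if that round exists and began in a main state, and play the blank otherwise. At main states, choose moves by the winning strategy. This policy is feasible in all audits, is predictable, and avoids the sink.

*Step 4: Parameters.* Taking $b=2$ and $m$ polynomial in $n$ proves (a).

For (b), fix $m$ and put $b=n$ and $a=\lfloor m/2\rfloor$. By the time hierarchy theorem, some language is decidable in time $O(n^a)$ but not in time $O(n^{a-1})$. A one-tape machine decides it in time $O(n^m)$, so Step 1 applies for large $n$. An $O(N^e)$ algorithm at lag $2m$ would decide the language in time $O(n^{C(e+1)})$ for an absolute constant $C$. Hence $C(e+1)>a-1$, and $e=\Omega(k)$. ∎

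## IV. Hardness of Approximation Beyond Logarithmic Lag

The two cases in Theorem 3 may differ by a tiny amount, since one unexpected reward is enough to cheat. To obtain the full gap $\kappa$, we need a false statement to disturb almost every reward, although the MDP remembers very little.

### A. Constraint Satisfaction Problems

A *2-CSP* has $g$ variables over an alphabet $\Sigma$ and a list $\mathcal C$ of constraints. A constraint $e=(u,v,R)$ requires the labels of two distinct variables $u,v$ to form a pair in $R\subseteq\Sigma^2$. Let $\mathrm{val}$ be the largest fraction of constraints satisfied by one assignment, and let $n\ge|\Sigma|$ be the input size.

ETH asserts that 3-SAT cannot be solved in time subexponential in the number of variables. We use two known results on distinguishing $\mathrm{val}=1$ from $\mathrm{val}\le s$. Both hold for every fixed $s\in(0,1)$.

- **(F1)** The problem is NP-hard for some fixed alphabet [15], [16].
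- **(F2)** Under ETH, it cannot be solved in time $f(g)\,n^{O(1)}$ for any computable $f$. Ref. [17] proved this for some $s<1$, and Ref. [18] gives a stronger bound for every $s$.

We may assume that $g\ge4$, $|\Sigma|\ge2$, and every $R$ is nonempty. Fix an integer $L\ge2$, on which implicit constants may depend, and set

$$\delta=1/L,\qquad d=\lceil\log_2g\rceil,\qquad M=\lceil\log_2|\Sigma|\rceil,\qquad q_0=4^{4L^2}.$$

Let $q$ be the least prime with $q\ge\max\{q_0,4L^2d\}$, so that $q=O(d)$. Let $\mathbb K$ be the field with $q$ elements. Identify the variables with distinct points of $\{0,1\}^d\subset\mathbb K^d$.

We need a code $\mathrm{enc}:\Sigma\to\{0,\dots,q_0-1\}^M\subseteq\mathbb K^M$ in which different labels agree in at most a fraction $\delta^2/4$ of the coordinates. Choose its words greedily. Each choice excludes at most

$$2^Mq_0^{M-M\delta^2/4}=2^{-M}q_0^M$$

words, so at least $2^M\ge|\Sigma|$ choices can be made. This takes time $|\Sigma|^{O(1)}$.

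### B. Encodings That an MDP Can Generate

The next definition unrolls the recursion of the sum-check protocol [19] over all possible challenges. Codes that are read in one pass with small memory are studied, in a different model, in [20].

**Definition 3.** Let $u\in\{0,1\}^d$ and $c\in\mathbb K$. A function $w:\mathbb K^d\to\mathbb K$ is a *$(u,c)$-word* if there are affine maps $\ell_{x_1\dots x_j}:\mathbb K\to\mathbb K$, one for each prefix of length $0\le j<d$, such that

$$\ell_\emptyset(u_1)=c,\qquad \ell_{x_1\dots x_j}(u_{j+1})=\ell_{x_1\dots x_{j-1}}(x_j)\quad(1\le j<d),\tag{5}$$

and $w(x)=\ell_{x_1\dots x_{d-1}}(x_d)$ for all $x$.

**Lemma 2.** (a) A multilinear polynomial $f$ is a $(u,f(u))$-word for every $u$.

(b) If $c\ne c'$, a $(u,c)$-word and a $(u,c')$-word agree on at most a fraction $d/q$ of $\mathbb K^d$.

*Proof.* For (a), take $\ell_{x_1\dots x_j}(y)=f(x_1,\dots,x_j,y,u_{j+2},\dots,u_d)$.

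For (b), draw $x_1,\dots,x_d$ independently and uniformly. The two maps at the empty prefix differ. If the maps at $x_1\dots x_{j-1}$ differ, their values at $x_j$ coincide with probability at most $1/q$. If those values differ and $j<d$, the maps at $x_1\dots x_j$ differ by (5). A union bound over $j$ finishes the proof. ∎

Let $I=\{1,\dots,M\}\times\mathbb K^d$. For a label $\sigma$, a *$(u,\sigma)$-table* is a function $W:I\to\mathbb K$ such that each $W(i,\cdot)$ is a $(u,\mathrm{enc}(\sigma)_i)$-word. By Lemma 2(b), tables for the same variable and different labels agree on a fraction of $I$ that is at most

$$\delta^2/4+d/q\le\delta^2/2.\tag{6}$$

An *answer* to a constraint $(u,v,R)$ is a function $Y=(W,W'):I\to\mathbb K^2$, where $W$ is a $(u,\sigma)$-table, $W'$ is a $(v,\sigma')$-table, and $(\sigma,\sigma')\in R$. Part (b) of the next lemma uses the standard method of decoding to short lists and choosing labels at random (see, e.g., [21]).

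**Lemma 3.** (a) If $\mathrm{val}=1$, one function $Y$ is an answer to every constraint.

(b) If $\mathrm{val}\le\delta^3/16$, then every choice of answers $(Y_e)_{e\in\mathcal C}$ satisfies

$$\Pr[Y_e(p)=Y_{e'}(p)]\le2\delta,$$

where $e,e'\in\mathcal C$ and $p\in I$ are independent and uniform.

*Proof.* For (a), let $A$ be a satisfying assignment. Choose multilinear polynomials $f_i$ with $f_i(u)=\mathrm{enc}(A(u))_i$ for every variable $u$, and put $W(i,x)=f_i(x)$. By Lemma 2(a), $W$ is a $(u,A(u))$-table for all $u$ at once. Take $Y=(W,W)$.

For (b), given $y:I\to\mathbb K$, let $\Lambda(u,y)$ be the set of labels $\sigma$ for which some $(u,\sigma)$-table agrees with $y$ on at least a fraction $\delta$ of $I$. Suppose it contained $2L$ labels, and choose one such table for each. By (6), their agreement sets with $y$ have pairwise intersections of density at most $\delta^2/2$. Their union then has density at least

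$$2L\delta-\binom{2L}{2}\frac{\delta^2}{2}>1,$$

which is impossible. Hence $|\Lambda(u,y)|<2L$.

Fix $e'$ and write $Y_{e'}=(y_1,y_2)$. Give each variable $u$ an independent uniform label from $\Lambda(u,y_1)\cup\Lambda(u,y_2)$, or any label if this set is empty. If $Y_e$ agrees with $Y_{e'}$ on at least a fraction $\delta$ of $I$, this assignment satisfies $e$ with probability at least $(4L)^{-2}$. Such constraints therefore form at most a fraction $16L^2\,\mathrm{val}\le\delta$ of $\mathcal C$. All other constraints have agreement below $\delta$. Averaging over $e$ and then $e'$ proves (b). ∎

### C. The Reduction

Fix $Z\subseteq\mathbb K$ with $|Z|=\lceil\alpha q\rceil$, and put $\theta=|Z|/q\in[\alpha,\alpha+\delta]$. We construct an MDP that repeats episodes of length

$$T=2+Mq^{d+3}$$

and has discount factor $\gamma=1-\delta/T$. An episode runs as follows.

1. The initial state pays zero and draws a uniform constraint $e=(u,v,R)$. This is the only random transition.
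2. The next stage pays zero, and the controller chooses $(\sigma,\sigma')\in R$.
3. The positions $p\in I$ are visited in lexicographic order, while the controller generates an answer $(W,W')$ with these labels. Each position occupies $q^3$ *paying stages*, indexed by $z\in\mathbb K^3$. The reward at stage $(p,z)$ is

$$\mathbf 1\{z_1W(p)+z_2W'(p)+z_3\notin Z\}.\tag{7}$$

To implement step 3 at $p=(i,x)$, the state stores $e,\sigma,\sigma',p,z$. For each of the two tables, it also stores the $d$ affine maps of word $i$ indexed by the prefixes of $x$. These determine (7).

The action just before each position chooses the maps whose prefixes are new, subject to (5). All maps are new when a word begins. Each equation in (5) involves only a map and its parent, or a root map and the stored label, and it always has a solution. Since each prefix occupies an interval in lexicographic order, no discarded map is needed again. The controller can therefore generate exactly the answers to $e$.

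There are $O(|\mathcal C||\Sigma|^2Mq^{5d+3})$ states, each with at most $|\Sigma|^2q^{4d}$ actions. The size and construction time of the MDP are thus at most

$$n^{O(1)}q^{O(d)}=n^{O(1)}g^{O(\log\log g)}.\tag{8}$$

**Lemma 4.** Let $\zeta=3\delta+\sqrt\delta/\alpha$ and $k\ge T$.

(a) If $\mathrm{val}=1$, then $V_k\ge1-\alpha-\zeta$.

(b) If $\mathrm{val}\le\delta^3/16$, then $V_k\le1-\alpha-\kappa+\zeta$.

*Proof.* Normalize the discount weights within an episode to sum to one. Each is at least $(1-\delta)/T$. Their total variation distance from the uniform distribution on the paying stages is therefore at most $\delta+2/T\le2\delta$. The objective $J_k$ is a convex combination of these weighted episode averages, and all terms lie in $[0,1]$. We may thus use uniform averages over paying stages, with error at most $2\delta$.

For (a), always generate the common answer of Lemma 3(a). The reward sequence is then deterministic. At each position, a fraction $1-\theta$ of the rewards equal one. Hence $V_k\ge1-\theta-2\delta\ge1-\alpha-\zeta$.

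For (b), fix a policy and an episode beginning at stage $t_0$. Every stage $t$ of the episode has $t-k\le t_0$, so (2) gives

$$\mathbb E\,\rho(r_t|\mathcal F_{t-k})\le\mathbb E\,\rho(r_t|\mathcal F_{t_0}).$$

Condition on $\mathcal F_{t_0}$. The policy then determines an answer $Y_e$ for each possible draw $e$. Let $\mu(p,z)$ be the probability, over $e$, that the reward (7) is zero. Its average over $z$ is $\theta$.

For distinct $y,y'\in\mathbb K^2$, the vectors $(y,1)$ and $(y',1)$ are linearly independent. Their inner products with a uniform $z$ are therefore independent and uniform. Expanding the square with two independent draws $e,e'$ and applying Lemma 3(b), we obtain

$$\mathbb E_{p,z}\big(\mu(p,z)-\theta\big)^2=\theta(1-\theta)\Pr[Y_e(p)=Y_{e'}(p)]\le\delta.$$

A binary reward that equals zero with probability $\mu$ has CVaR $[1-\mu/\alpha]_+$. This is at most $|\mu-\theta|/\alpha$, because $\theta\ge\alpha$. By the Cauchy–Schwarz inequality, the average conditional CVaR over the paying stages is at most $\sqrt\delta/\alpha$. The average conditional mean is $1-\theta\le1-\alpha$. Hence

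$$J_k(\pi)\le(1-\lambda)(1-\alpha)+\sqrt\delta/\alpha+2\delta\le1-\alpha-\kappa+\zeta.\qquad∎$$

We can now show that both guarantees in (3) are the best possible.

**Theorem 4.** Fix $\epsilon\in(0,\lambda]$. Say that a planner *succeeds* on an instance if its policy satisfies at least one of

$$J_k(\pi)\ge V_k-\kappa+\epsilon,\qquad J_k(\pi)\ge(1-\lambda+\epsilon)V_k.\tag{9}$$

(a) Assume ETH, and let $h:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded. No polynomial planner succeeds on all instances with $k\le h(N)\log_2N$.

(b) Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, no polynomial planner succeeds on all instances.

*Proof.* Choose $L$ so large that $3\zeta<\epsilon(1-\alpha)$, and put $s=\delta^3/16$. Given a 2-CSP, build the MDP above and set $k=T$. Let $\pi$ be the policy of a planner that succeeds on this instance.

If $\mathrm{val}=1$, Lemma 4(a) and either inequality in (9) give

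$$J_k(\pi)\ge1-\alpha-\kappa+\epsilon(1-\alpha)-\zeta>1-\alpha-\kappa+2\zeta.$$

If $\mathrm{val}\le s$, Lemma 4(b) gives $J_k(\pi)\le1-\alpha-\kappa+\zeta$.

We can distinguish these cases by evaluating $\pi$. Truncating $J_k$ after $L^2$ episodes lowers it by at most $\gamma^{L^2T}\le e^{-L}\le\delta<\zeta$. There are only $|\mathcal C|^{L^2}=n^{O(1)}$ trajectories of this length. Running the planner on all of them gives every required conditional distribution, and hence the truncated objective, in time polynomial in $n$ and $N$.

By (8), a polynomial planner that always succeeds would therefore solve the problem in (F1) in time $n^{O(\log\log n)}$. This proves (b).

For (a), note that

$$k=T\le4q^{d+3}\log_2|\Sigma|,$$

where $4q^{d+3}$ depends only on $g$ and the fixed $L$. Add unreachable states until $N\ge|\Sigma|$ and $h(N)\ge4q^{d+3}$. Then $k\le h(N)\log_2N$. By (8) and the computability of $h$, we still have $N\le f(g)\,n^{O(1)}$ for a computable $f$. A polynomial planner that succeeds on these instances would contradict (F2). ∎

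Theorem 2(b) with $D=2$ halves the loss $\kappa$ in time $2^{O(k)}N^{O(1)}$. Theorem 4(a) shows that, under ETH, even time $2^{k/\log\log k}N^{O(1)}$ buys no constant improvement. The hard instances have a single random state, and their effective horizon $1/(1-\gamma)=Lk$ is a constant multiple of the lag.

The proof of Lemma 4 also applies when all conditioning is removed. Theorem 4(b) therefore holds for the stagewise criterion $(1-\gamma)\sum_t\gamma^{t-1}\rho(r_t)$ as well, with time measured in $N$ and the length of the history.

## V. An Illustrative Example

A small MDP shows what the lag buys. At stage 1, the controller chooses between a sure reward of $0.4$ and a fair gamble on $\{0,1\}$. The outcome is observed at stage 2, and either reward is paid at stage $2+j$. Let $\lambda=0.5$ and $\alpha=0.05$. After dividing by the common factor $(1-\gamma)\gamma^{j+1}$, the exact values are:

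| Lag | Sure reward | Gamble | Optimal choice |
|---|---|---|---|
| $k\le j$ | $0.4$ | $0.5$ | gamble |
| $k>j$ | $0.4$ | $0.25$ | sure reward |

The first row does not depend on $\lambda$ or $\alpha$. For $j\ge1$, no choice of risk parameters makes the ordinary ECRM avoid the gamble. The lag must exceed the time between the event and the payment.

## VI. CONCLUSIONS

We studied ECRMs that assess each reward $k$ stages before it is received. Time consistency and the risk-neutral reformulation hold for every lag, so the limit on $k$ is computational. Exact optimization needs a running-time exponent linear in $k$. Every fixed additive accuracy is attainable in polynomial time up to logarithmic lag. Beyond it, under ETH, risk-neutral planning already has the best constant worst-case guarantees available in polynomial time.

Two questions remain open. Our reduction has size $n^{O(\log\log n)}$, and we do not know whether the gap $\lambda(1-\alpha)$ is NP-hard under polynomial reductions. It would also be useful to find structural conditions, such as those of inventory models, under which long lags remain tractable.
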